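# A Short Proof of Convergence to Minimal Weak-Curb Sets under Limited Behavior Rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fujiwara-Greve and Nielsen studied players who remember one period and either repeat an action or compute an iterated best response. Their main theorem concerns finite two-person games in which every pure action has a unique best response. Suppose that, in every period and state, each of the two ways of giving one player an even level of reasoning and the other an odd level has probability at least $\epsilon>0$. Then play converges almost surely to a minimal weak-curb set.

We prove this theorem by following one number, the size of the smallest weak-curb set that contains the current actions. It never rises, and until the set is minimal it falls with probability at least $\epsilon$ in a single period. The same argument bounds the expected time to convergence by $(N-2)/\epsilon$, where $N$ is the total number of actions, and this bound is attained.

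JEL classification number: C73.

Key words: learning, iterated best response, weak-curb set, speed of convergence.

## 1 Introduction

We study repeated play of a finite two-person game by players who differ in how far they reason. A player of level 0 repeats the previous action of her population, and a player of level $k\geq 1$ best responds to an opponent of level $k-1$. Best responses to pure actions are assumed to be unique. Fujiwara-Greve and Nielsen [3, Proposition 1] proved that such players eventually stay in a minimal weak-curb set, that is, a minimal product set closed under best responses to pure actions. Their condition is that both assignments of an even level to one player and an odd level to the other have probabilities bounded away from zero. Our purpose is to give a short proof of this theorem in its full generality.

The argument can be stated in words. Call the *orbit* of an action the set consisting of the action, the best response to it, the best response to that, and so on. The union of the orbits of the two current actions can only shrink over time. When one player uses an even level and the other an odd level, both new actions come from the orbit of the first player's action. So one of the two assignments makes the union strictly smaller, unless the two orbits coincide. But two different actions with the same orbit lie on a cycle of best responses, and a cycle is a minimal weak-curb set.

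Since progress takes one period and is never lost, the expected time to convergence is at most linear in the number of actions. The argument also carries over to any finite memory, provided that the two assignments are applied to the latest observation with probabilities bounded away from zero after every history.

Let us relate this to earlier work. The only previous proof of the full theorem that we know is the one in [3]. It takes the largest weak-curb sets properly contained in the game and sorts the states into three classes. It handles the third class, where neither action belongs to any of these sets, by constructing successive layers of exit states. It then repeats the construction inside each smaller set. We keep from [3] the idea of descending through weak-curb sets, and our Step 1 combines Steps 2 and 3 of that proof. What we add is the observation about coinciding orbits, which shows that the third class is always empty. The exit construction is therefore unnecessary, and one telescoping sum replaces the recursion and the estimates over blocks of periods.

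Curb sets are due to Basu and Weibull [1]. Young [8] and Hurkens [5] prove convergence of related processes by constructing a path of several periods that has positive probability. Our proof for one-period memory needs no such path. It is standard to view best responses as a map on the union of the action sets and to study its cycles; see Karelas, Lugosi and Zhang [6], and also Pangallo, Heinrich and Farmer [7]. The telescoping sum is the usual drift argument, as in Foster [2]. The other two propositions of [3] concern rules with mixed beliefs and are not treated here (see also [4] for the impossibility result). None of our proofs relies on a result from these papers.

Section 2 illustrates the argument and its hypothesis. Section 3 gives the model and the theorem, and Section 4 allows longer memory. Both propositions are proved in the Appendix.

## 2 Motivating Examples

**Example 1: A set that only shrinks.**

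We borrow the game of Example 2 in [3], so that the two arguments can be compared.

| P1 \ P2 | a | b | c | d |
|---|---|---|---|---|
| A | 2, 2 | 0, 1 | 0, 1 | 0, 1 |
| B | 1, 0 | 3, 3 | 1, 0 | 1, 0 |
| C | 1, 0 | 1, 0 | 0, 2 | 2, 1 |
| D | 1, 0 | 2, 0 | 0, 1 | 1, 2 |

Table 1

An arrow from each action to the best response to it gives
$$A\rightleftarrows a,\qquad D\to d\to C\to c\to B\rightleftarrows b .$$
The minimal weak-curb sets are the two strict equilibria $(A,a)$ and $(B,b)$.

At the state $(D,d)$, the union of the two orbits is $\{D,d,C,c,B,b\}$. If player 2 uses an even level and player 1 an odd level, both new actions belong to the orbit of $d$. Then $D$ disappears from the union, and no later choice of levels brings it back. At the state $(A,c)$, the orbits $\{A,a\}$ and $\{c,B,b\}$ are disjoint, and either assignment discards one of them. Thus moving toward a cycle and agreeing on a cycle are both measured by the size of the same set.

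**Example 2: Both assignments are needed.**

Start the same game at $(D,d)$. Let player 1 always use level 0 and player 2 always use level 1. The levels have opposite parity in every period, yet the state is $(D,d)$ forever. A lower bound on the combined probability of the two assignments is therefore not enough. Each assignment needs its own bound. This is the meaning of the hypothesis in [3], as the paragraph after Proposition 1 and Step 3 of the proof there make explicit.

## 3 Convergence with One-Period Memory

### 3.1 Model

The stage game $G=(A_1,A_2,u_1,u_2)$ has finite nonempty action sets, which we label so that they are disjoint. Put $X=A_1\cup A_2$ and $N=|X|$. The opponent of player $i$ is denoted by $j$. We maintain the *genericity assumption* of [3]: every pure action has exactly one best response. Write $f(x)$ for the best response to $x$. Then $f:X\to X$ maps each player's actions to those of the other.

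The initial observation $a(0)\in A_1\times A_2$ is arbitrary. In period $t=1,2,\ldots$, player $i$ uses a behavior rule S$k$ of some level $k=k_i(t)\in\{0,1,2,\ldots\}$. The *conservative rule* S0 repeats $a_i(t-1)$. For $k\geq1$, the *simple rule* S$k$ best responds to the action that S$(k-1)$ prescribes for the opponent. With $f^0$ the identity, this means that
$$
a_i(t)=\begin{cases} f^{k}(a_i(t-1)) & \text{if } k=k_i(t) \text{ is even},\\[2pt] f^{k}(a_j(t-1)) & \text{if } k=k_i(t) \text{ is odd}.\end{cases}\tag{1}
$$
We call $a(t)=(a_1(t),a_2(t))$ the *state*. The levels are random. They may be unbounded, correlated across players, and dependent on the whole history.

A *weak-curb set* is a nonempty product $W_1\times W_2\subseteq A_1\times A_2$ such that $f(W_1)\subseteq W_2$ and $f(W_2)\subseteq W_1$. It is *minimal* if it contains no other weak-curb set. We identify $W_1\times W_2$ with $W=W_1\cup W_2$, which preserves inclusion. The weak-curb sets are then exactly the nonempty sets $W\subseteq X$ with $f(W)\subseteq W$, since such a set contains actions of both players.

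The *orbit* of $x\in X$ is $O(x)=\{x,f(x),f^2(x),\ldots\}$. It is the smallest weak-curb set containing $x$.

### 3.2 Reaching a minimal weak-curb set

Let $T$ be the first $t\geq0$ at which $a(t)$ belongs to a minimal weak-curb set, with $T=\infty$ if there is none.

**Proposition 1** *Let $G$ be a finite two-person game satisfying the genericity assumption, and let the players use only simple rules and the conservative rule. Suppose that there is $\epsilon>0$ such that*
$$
P\big[\,k_i(t+1)\text{ is even and }k_j(t+1)\text{ is odd}\ \big|\ a(t)=s\,\big]\geq\epsilon \tag{2}
$$
*for $i=1,2$, all $t\geq0$, and all states $s$ with $P[a(t)=s]>0$. Then, from any initial observation, the process almost surely enters a minimal weak-curb set and stays in it forever. Moreover,*
$$E[T]\leq \frac{N-2}{\epsilon}.$$

Proof: The Appendix gives the argument, which follows Example 1.

The convergence statement is Proposition 1 of [3], and the bound on $E[T]$ is an addition. The set that is reached may depend on the realization. Condition (2) conditions only on the current state. It holds in particular if the same bound holds after every history, and it does not require the process to be Markov.

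**Remark 1** *For every $n\geq1$ and $\epsilon\in(0,1/2]$, there are an $n\times n$ game and a process satisfying the assumptions of Proposition 1 for which $E[T]=(N-2)/\epsilon$.*

Proof: Let $X=\{1,\ldots,2n\}$, where player 1 owns the odd numbers and player 2 the even ones. Set $f(x)=x+1$ for $x<2n$ and $f(2n)=2n-1$. This is the best response map if a player earns 1 for playing $f(x)$ against $x$ and 0 otherwise. The only minimal weak-curb set is $\{2n-1,2n\}$.

Independently in each period, let the pair of levels be $(0,1)$ or $(1,0)$ with probability $\epsilon$ each, and $(0,0)$ otherwise. Suppose that the current actions are $x$ and $x+1$, with $x\leq 2n-2$. They become $x+1$ and $x+2$ if the owner of $x$ uses S1, and they are unchanged otherwise. Starting from $(1,2)$, $T$ is thus a sum of $2n-2$ waiting times, each with mean $1/\epsilon$. ■

## 4 Convergence with Longer Memory

Suppose now that the players remember the last $m$ action profiles, with $a(1-m),\ldots,a(0)$ arbitrary. A player of level $k$ selects a remembered action $x$ and plays $f^k(x)$. She selects $x$ among the actions of her own population if $k$ is even, and among those of the opponent if $k$ is odd.

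It is noted in [3, Section 4] that convergence survives when the players disregard everything but the last period. The argument for Proposition 1 shows that they need to do so only occasionally.

**Proposition 2** *Consider this model in a finite two-person game satisfying the genericity assumption. Suppose that there is $\epsilon>0$ such that, for $i=1,2$ and after every history of rules and actions, the following event has probability at least $\epsilon$: player $i$ uses an even level, player $j$ uses an odd level, and both select the latest action of player $i$. Then, from any initial memory, the process almost surely stays in one minimal weak-curb set from some period on.*

Proof: This is the second proof in the Appendix.

## References

[1] K. Basu, J. Weibull, Strategy Subsets Closed under Rational Behavior, Economics Letters, 36 (1991), 141-146.

[2] F. G. Foster, On the Stochastic Matrices Associated with Certain Queuing Processes, Annals of Mathematical Statistics, 24 (1953), 355-360.

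[3] T. Fujiwara-Greve, C. K. Nielsen, Possibility and Impossibility of Learning with Limited Behavior Rules, manuscript, February 2004.

[4] T. Fujiwara-Greve, C. K. Nielsen, Algorithms May Not Learn to Play a Unique Nash Equilibrium, Journal of Computational Social Science (2021), doi:10.1007/s42001-021-00109-9.

[5] S. Hurkens, Learning by Forgetful Players, Games and Economic Behavior, 11 (1995), 304-329.

[6] G. N. Karelas, G. Lugosi, R.-R. Zhang, Cycle Structure of Best-Response Dynamics in Random Bimatrix Games, arXiv:2610.29153, 2026.

[7] M. Pangallo, T. Heinrich, J. D. Farmer, Best Reply Structure and Equilibrium Convergence in Generic Games, Science Advances, 5 (2019), eaat1328.

[8] H. P. Young, The Evolution of Conventions, Econometrica, 61 (1993), 57-84.

## APPENDIX

**Proof of Proposition 1:** Let $R(t)=O(a_1(t))\cup O(a_2(t))$. This is the smallest weak-curb set containing both current actions, and $2\leq|R(t)|\leq N$.

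**Step 1:** $R(t+1)\subseteq R(t)$. If $k_i(t+1)$ is even and $k_j(t+1)$ is odd, then $R(t+1)\subseteq O(a_i(t))$.

Proof: By (1), each new action lies in the orbit of $a_1(t)$ or of $a_2(t)$. With the stated parities, both lie in the orbit of $a_i(t)$. //

**Step 2:** If $R(t)$ is not minimal, then $O(a_i(t))\subsetneq R(t)$ for some $i$.

Proof: Otherwise $O(a_1(t))=O(a_2(t))=R(t)$. The two actions are distinct and each is an iterate of the other, so they lie on a cycle of $f$, and $R(t)$ is that cycle. A weak-curb set containing one point of a cycle contains all of it. Hence $R(t)$ is minimal. //

**Step 3:** $E[T]\leq (N-2)/\epsilon$.

Proof: By Step 1, $|R(t)|$ never increases. Given any state $a(t)$ for which $R(t)$ is not minimal, apply (2) to the player $i$ of Step 2. By Step 1, $|R(t+1)|\leq|R(t)|-1$ with conditional probability at least $\epsilon$. Since $R(t)$ is not minimal when $T>t$,
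$$
\epsilon\,P[T>t]\ \leq\ E|R(t)|-E|R(t+1)| .
$$
Summing over $t\geq0$ gives $\epsilon\,E[T]\leq N-2$. //

Thus $T<\infty$ almost surely. If $W$ is the minimal weak-curb set containing $a(T)$, Step 1 gives $R(t)\subseteq R(T)\subseteq W$ for all $t\geq T$. ■

**Proof of Proposition 2:** Let $R(t)$ now be the union of the orbits of all actions played in periods $t-m+1,\ldots,t$. As before, $R(t)$ is a weak-curb set and $R(t+1)\subseteq R(t)$. Step 2 holds with the same proof.

Take a history up to period $t$ at which $R(t)$ is not minimal, and let $i$ be the player given by Step 2. With conditional probability at least $\epsilon^m$, the event in the hypothesis occurs for this $i$ in each of the next $m$ periods. All actions of these periods then lie in $O(a_i(t))$, so $R(t+m)\subseteq O(a_i(t))\subsetneq R(t)$. Summing as in Step 3 over $t=0,m,2m,\ldots$ gives
$$
\epsilon^m\sum_{r\geq0}P[\,R(rm)\text{ is not minimal}\,]\ \leq\ N-2 .
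$$
The terms tend to zero, so almost surely some $R(rm)$ is minimal. This set contains all later actions. ■
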